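# Large nutrient doses in a viscous Cahn–Hilliard–Keller–Segel model: a square-root law and a volume threshold for tumor traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a large nonnegative nutrient supply does to the tumor in the two-dimensional Cahn–Hilliard–Keller–Segel system of Gilardi, Signori and Sprekels, with logarithmic potential and their normalized coefficients. For the supply $Mg^2$ with $M\to\infty$, the nutrient behaves like $\sqrt M\,g$ in $L^2$ and, along subsequences, the tumor gathers in a superlevel set of $g$. For supplies confined to a smooth subdomain $\omega$, there is a volume threshold. While the tumor volume $v$ stays below $|\omega|$ by a fixed margin, the constant dose $M$ reduces the tumor fraction outside $\omega$ to $\exp(-(1+o(1))\sqrt M)$, where $o(1)\to0$ in measure. While $v$ exceeds $|\omega|$ by a fixed margin, no space-time set of positive measure can be cleared, even approximately, whatever the dose. The two regimes are joined by a two-sided, time-integrated estimate: up to lower-order terms, the logarithmic depletion of the tumor under a constant dose is comparable to $(M^{-1/4}+(v-|\omega|)^+)^{-2}$.

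**Keywords:** Cahn–Hilliard equation, Keller–Segel equation, tumor growth, localized control, separation property, singular limit.

**AMS (MOS) Subject Classification:** 35B25, 35B45, 35K55, 92C17, 93B05.

## 1. Introduction

Fix a smooth bounded domain $\Omega\subset\mathbb R^2$ with boundary $\Gamma$ and a time $T>0$, and write $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. Our subject is the response to a large control $u\ge0$ of the state system

$$\partial_t\varphi-\Delta\mu+m\varphi=\gamma(\varphi,\sigma)\quad\text{in }Q,\tag{1.1}$$

$$\tau\partial_t\varphi-\Delta\varphi+F'(\varphi)-\sigma=\mu\quad\text{in }Q,\tag{1.2}$$

$$\partial_t\sigma-\Delta\sigma+\operatorname{div}(\sigma\nabla\varphi)=\sigma-\sigma^2+u\quad\text{in }Q,\tag{1.3}$$

$$\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=\partial_{\mathbf n}\sigma=0\ \text{ on }\Sigma,\qquad \varphi(0)=\varphi_0,\quad\sigma(0)=\sigma_0 .\tag{1.4}$$

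Here $(1+\varphi)/2$ is the local fraction of tumor cells, $\mu$ is the chemical potential, and $\sigma$ is the concentration of a nutrient supplied at the rate $u$. The potential is

$$F(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-c_0r^2,\qquad |r|\le1 .$$

Tumor and nutrient attract each other through the term $-\sigma$ in (1.2) and the drift in (1.3).

Rocca, Schimperna and Signori [17] introduced this coupling without viscosity or control. Later work treats fluid flow [7], the global attractor [18], and weak–strong uniqueness [10]. The controlled system (1.1)–(1.4) is due to Gilardi, Signori and Sprekels [6], and a multi-species version is studied in [3]. The analysis in [6] leads to first-order optimality conditions for controls bounded by a fixed number $M$. It rests on a separation estimate $|\varphi|\le1-\delta_0$, in which the dependence of $\delta_0$ on $M$ is not determined.

The attraction of the tumor by the nutrient suggests a different question. *Can one draw the tumor out of the tissue by feeding a subregion $\omega$ heavily, and how does the effect depend on the dose?* Such traps have been proposed in oncology [21]. To our knowledge, neither this question nor the limit $M\to\infty$ has been studied for these models. We answer it in terms of the *tumor volume* and the *logarithmic depletion*,

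$$v(t):=\frac12\int_\Omega(1+\varphi(t)),\qquad \mathcal L(\varphi):=\ln\frac2{1+\varphi}\ \ge0 .$$

If the trap is larger than the tumor, the depletion outside it is asymptotic to $\sqrt M$, regardless of the distance from $\omega$. If the trap is smaller, the depletion saturates at the order $(v-|\omega|)^{-2}$. A small trap obviously cannot hold the whole tumor. We show that it cannot even clear a small prescribed region for a positive length of time.

Local controllability of a Keller–Segel system is proved in [2]. On the negative side, superlinear absorption yields Keller–Osserman bounds [9, 16] away from the control region. For scalar equations, such bounds are a known obstruction to approximate controllability (see Bamberger's example in [8], and [4]). They do not settle our question, because the mean value of $\mu$ carries the effect of the control to places that little nutrient reaches. Estimating this mean value from both sides is one of our main tasks. The other is to exclude chemotactic oscillations on the length scale $M^{-1/4}$, where the drift and the absorption in (1.3) have the same size.

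## 2. Statement of the problem and results

We write $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{f\in H^2(\Omega):\partial_{\mathbf n}f=0\}$. The norms of $H$ and of the $L^q$ spaces are $\|\cdot\|$ and $\|\cdot\|_q$, and $f_\Omega$ is the mean value of $f$. As in [6], we assume that $\tau,m>0$, $c_0>1$, and

$$\gamma\in C^2(\mathbb R^2)\cap W^{2,\infty}(\mathbb R^2),\qquad\sup|\gamma|<m,\tag{2.1}$$

$$\varphi_0\in H^3(\Omega)\cap W,\quad\|\varphi_0\|_\infty<1,\qquad 0\le\sigma_0\in V\cap L^\infty(\Omega).\tag{2.2}$$

These assumptions hold throughout. We fix $\theta\in(0,1)$ such that $|\gamma|\le\theta m$ and $|(\varphi_0)_\Omega|\le\theta$.

**Theorem 2.1** ([6, Theorem 2.1], for $u\ge0$). *For every nonnegative $u\in L^\infty(Q)$, problem (1.1)–(1.4) has a unique solution with $\|\varphi\|_\infty<1$, $\sigma\ge0$, and*

$$\varphi\in W^{1,\infty}(0,T;V)\cap H^1(0,T;W)\cap L^\infty(0,T;H^3(\Omega)),\qquad\mu\in L^\infty(0,T;W),$$

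$$\sigma\in H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W)\cap L^\infty(Q).$$

The sign condition on $u$ is not stated in [6]. Some such condition is needed for $\sigma\ge0$, since $\sigma_\Omega'\le\frac14+u_\Omega$.

Integrating (1.1) over $\Omega$ gives $|\varphi_\Omega|\le\theta$. Hence

$$\tfrac{1-\theta}2|\Omega|\le v\le\tfrac{1+\theta}2|\Omega|,\qquad|v'|\le m|\Omega|.\tag{2.3}$$

We set $p(t):=-\mu_\Omega(t)$. Our first result determines how the bounds on the solution grow with the dose.

**Theorem 2.2.** *There is a constant $K_1$, independent of $T$, $M$ and $u$, such that for $M\ge1$ and $0\le u\le M$,*

$$\|\sigma\|_\infty+\|\mu\|_\infty+\|F'(\varphi)\|_\infty+\|\nabla\varphi\|_\infty^2\le K_1\sqrt M,\qquad|\varphi|\le1-e^{-K_1\sqrt M}.$$

The second result identifies the large-dose limit for an arbitrary measurable profile.

**Theorem 2.3.** *Let $g:Q\to[0,1]$ be measurable and $u=Mg^2$. As $M\to\infty$,*

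$$\frac\sigma{\sqrt M}\to g,\qquad\frac{\mu+p}{\sqrt M}\to0,\qquad\frac{F'(\varphi)+p}{\sqrt M}\to g\qquad\text{strongly in }L^2(Q).\tag{2.4}$$

*Consider a sequence $M\to\infty$ along which $v\to v_\infty$ uniformly; by (2.3), every sequence has such a subsequence. Let $q(t)$ be the largest element of the compact interval*

$$\mathcal Q(t):=\big\{a\in\mathbb R:\ |\{g(t)>a\}|\le v_\infty(t)\le|\{g(t)\ge a\}|\big\}.$$

*Then $\operatorname{dist}(p/\sqrt M,\mathcal Q)\to0$ in $L^2(0,T)$, and $\varphi\to\operatorname{sign}(g-q)$ in $L^2(\{g\ne q\})$.*

Now let $\omega$ be a nonempty smooth open set with $\overline\omega\subset\Omega$. With a solution and a dose $M$ we associate the function

$$\ell(t):=M^{-1/4}+\big(v(t)-|\omega|\big)^+.$$

**Theorem 2.4.** *Let $M\ge1$ and $0\le s<t\le T$. For every control with $0\le u\le M\mathbf 1_\omega$,*

$$\int_s^t\!\!\int_\Omega\mathcal L(\varphi)\le K_2\Big(\int_s^t\ell^{-2}+\frac1{\ell(s)}\Big).\tag{2.5}$$

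*If $u=M\mathbf 1_\omega$ and $D\subset\Omega\setminus\overline\omega$ is open and nonempty, then*

$$\int_s^t\!\!\int_D\mathcal L(\varphi)\ge\frac1{K_3}\int_s^t\ell^{-2}-K_3\Big(t-s+\frac1{\ell(s)}\Big).\tag{2.6}$$

*The constants $K_2,K_3>0$ depend only on $\Omega,\omega,\tau,m,c_0,\theta$, a bound for $\|\sigma_0\|_1$, and, in the case of $K_3$, on $D$.*

For example, if $\gamma\equiv m(\varphi_0)_\Omega$, then $v$ is constant. Over a fixed time interval, the best achievable mean depletion in $D$ is then comparable to $\min\{\sqrt M,((v-|\omega|)^+)^{-2}\}$, once this number is large. The constant dose achieves this order.

To state the threshold in terms of the data, put $\gamma_-:=\inf\gamma$ and $\gamma_+:=\sup\gamma$. Let $v_\pm$ solve

$$v_\pm'+mv_\pm=\tfrac12|\Omega|(m+\gamma_\pm),\qquad v_\pm(0)=v(0).$$

Then $v_-\le v\le v_+$ for every control. If $\gamma$ is constant, the three functions coincide.

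**Corollary 2.5.** *Let $I\subset[0,T]$ be a compact interval, and let $\mathcal U_\omega$ be the set of all nonnegative $u\in L^\infty(Q)$ that vanish outside $\omega\times(0,T)$.*

*(a) If $v_+<|\omega|$ on $I$ and $u=M\mathbf 1_\omega$, then $\mathcal L(\varphi)/\sqrt M\to1$ in $L^2((\Omega\setminus\omega)\times I)$ as $M\to\infty$.*

*(b) If $v_->|\omega|$ on $I$, there is $K_4$ such that, for all $u\in\mathcal U_\omega$ and all $B\subset\Omega\times I$ of positive measure,*

$$\frac1{|B|}\int_B\frac{1+\varphi}2\ge e^{-K_4/|B|}.$$

*(c) Let $\gamma$ be constant and $B\subset(\Omega\setminus\omega)\times(0,T)$ be measurable. Then $\inf_{u\in\mathcal U_\omega}\int_B(1+\varphi)=0$ if and only if $v(t)\le|\omega|$ for a.e. $(x,t)\in B$.*

Part (a) shows that the order $\sqrt M$ in the separation estimate of Theorem 2.2 is optimal. The proof of Theorem 2.3 uses the numerical values of the coefficients in (1.2)–(1.3), and we make no claim for stronger chemotaxis.

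Section 3 contains the proof of Theorem 2.2, and Section 4 those of the other results. We use the classical estimates [5] for the symmetric, positive kernel $\mathcal K$ of the Neumann heat semigroup:

$$|\nabla_x^j\mathcal K(t,x,y)|\le c\,t^{-1-j/2}e^{-|x-y|^2/(ct)},\qquad j=0,1,\quad0<t\le1.\tag{2.7}$$

The Neumann resolvent $J:=(\mathrm{Id}-\tau\Delta)^{-1}$ satisfies, for some $j_0>0$,

$$J1=1,\qquad Jf\ge j_0\int_\Omega f\ \text{ if }f\ge0,\qquad\|\nabla Jf\|_\infty\le c\|f\|_\infty.\tag{2.8}$$

We denote by $\mathcal Nf\in W$ the solution with zero mean of $-\Delta\mathcal Nf=f-f_\Omega$. The operator $\mathcal N$ is symmetric and nonnegative, and $\|\mathcal Nf\|_\infty\le c\|f\|$.

The letter $c$ denotes positive constants that are independent of $u$, $M$ and time. They are also independent of $T$, except in Section 4.1. In Sections 3.1, 4.2 and 4.3 they have only the dependences allowed in Theorem 2.4. A subscript indicates dependence on a parameter that has not yet been fixed.

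## 3. The state system

We put $S:=\gamma(\varphi,\sigma)-m\varphi$ and $\beta(r):=\ln\frac{1+r}{1-r}=F'(r)+2c_0r$. Then $|S|\le2m$, and (1.1) gives

$$\mu+p=\mathcal N(S-\partial_t\varphi).\tag{3.1}$$

### 3.1. Comparison with a given profile

**Lemma 3.1.** *Let $\psi:\overline Q\to[-1,1]$ be Lipschitz continuous, and set*

$$E_\psi:=\frac\tau2\|\varphi-\psi\|^2+\frac12\int_\Omega(\varphi-\psi)\mathcal N(\varphi-\psi).$$

*Then $0\le E_\psi\le c\|\varphi-\psi\|_1\le c$ and, a.e. in $(0,T)$,*

$$E_\psi'+\int_\Omega\nabla\varphi\cdot\nabla(\varphi-\psi)+\int_\Omega\sigma(\psi-\varphi)\le p\int_\Omega(\psi-\varphi)+c\big(1+\|\partial_t\psi\|_1\big).\tag{3.2}$$

*Moreover, there is an absolutely continuous function $\mathcal F_0$ with $0\le\mathcal F_0\le c$ and*

$$\mathcal F_0'+\frac1{2|\Omega|}\int_\Omega\big(|\nabla\varphi|^2+\mathcal L(\varphi)\big)\le p+c.\tag{3.3}$$

*Proof.* Test (1.2) by $\varphi-\psi$ and insert (3.1). The terms containing $\partial_t\varphi$ add up to $E_\psi'$, with an error of at most $c\|\partial_t\psi\|_1$. Since $\beta(\varphi)(\varphi-\psi)\ge-(1-|\varphi|)|\beta(\varphi)|\ge-c$, we obtain (3.2).

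For $\psi\equiv1$, we have the better bound $\beta(\varphi)(\varphi-1)\ge\mathcal L(\varphi)-c$, and $\sigma(1-\varphi)\ge0$. Divide the resulting inequality by $G_0:=\int_\Omega(1-\varphi)$. By (2.3), $1/c\le G_0\le2|\Omega|$ and $|G_0'|\le c$. This gives (3.3) with $\mathcal F_0:=E_1/G_0$. ∎

### 3.2. Dependence of the bounds on the dose

We prove Theorem 2.2. Set $\Lambda:=\max\{\|\sigma\|_\infty,\sqrt M\}$.

**First estimate.** By (1.1)–(1.2),

$$\mu=\varphi/\tau+J\big(\beta(\varphi)-\sigma+\tau S-(2c_0+1/\tau)\varphi\big).\tag{3.4}$$

Let $\beta^*:=\|\beta(\varphi)\|_\infty<\infty$. Since $|\varphi_\Omega|\le\theta$, both sets $\{\pm\varphi(t)\le(1+\theta)/2\}$ have measure at least $1/c$. Applying (2.8) to $\beta^*\mp\beta(\varphi)$, we find a fixed $\nu\in(0,1)$ with

$$|J\beta(\varphi)|\le(1-\nu)\beta^*+c.$$

As is usual for the viscous equation (cf. [13]), we compare $\varphi$ with constants in (1.2). This yields

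$$\beta^*\le\max\big\{\|\beta(\varphi_0)\|_\infty,\ \|\mu+\sigma+2c_0\varphi\|_\infty\big\}\le(1-\nu)\beta^*+c\Lambda .$$

Thus $\beta(\varphi)$, $\mu$ and $\tau\partial_t\varphi-\Delta\varphi$ are bounded by $c\Lambda$.

Next, we apply Duhamel's formula to $\varphi$ from the time $(t-\tau/\Lambda)^+$. We use (2.7) and $|\varphi|\le1$, or (2.2) if the starting time is $0$. This bounds $\nabla\varphi$, and (3.4) then bounds $\nabla\mu$:

$$|\beta(\varphi)|+|\mu|+|\nabla\mu|+|\nabla\varphi|^2\le c\Lambda.\tag{3.5}$$

It remains to show that $\Lambda\le c\sqrt M$.

**Second estimate.** We localize the standard two-dimensional estimates for logistic chemotaxis (cf. [15]), using cutoffs as in [19]. There are $R_0,a\in(0,1)$ such that, for $x_0\in\overline\Omega$ and $R\le R_0$, there is a smooth $\zeta:\overline\Omega\to[0,1]$ with

$$\partial_{\mathbf n}\zeta=0,\quad\zeta=1\text{ in }B(x_0,aR),\quad\zeta=0\text{ outside }B(x_0,R),\quad|D^j\zeta|\le cR^{-j}\ \ (j=1,2).$$

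Near $\Gamma$, one takes a product of cutoffs in normal coordinates. We choose

$$R:=R_0\min\{\Lambda^{-1/3},M^{-1/4}\},$$

so that $u\le R^{-4}$ and $|\nabla\mu|\le cR^{-3}$.

Put $y_1:=\int_\Omega\zeta^4\sigma$ and $y_2:=\int_\Omega\zeta^4|\nabla\varphi|^2$. Test (1.3) by $\zeta^4$ and (1.2) by $-\operatorname{div}(\zeta^4\nabla\varphi)$. In the latter, integrate by parts in the terms with $\partial_t\varphi$, $F'(\varphi)$ and $\mu$. By $F''\ge-2c_0$ and Young's inequality,

$$y_1'+\tfrac12\|\zeta^2\sigma\|^2\le cR^{-2}\big(1+\|\zeta\nabla\varphi\|^2\big),$$

$$\tau y_2'+\|\zeta^2\Delta\varphi\|^2\le c\|\zeta^2\sigma\|^2+cR^{-2}\big(1+\|\zeta\nabla\varphi\|^2\big).$$

We also have $y_1\le cR\|\zeta^2\sigma\|$ and

$$y_2\le\|\zeta\nabla\varphi\|^2=-\int_\Omega\zeta^2\varphi\Delta\varphi+\frac12\int_\Omega\varphi^2\Delta(\zeta^2)\le cR\|\zeta^2\Delta\varphi\|+c .$$

Let $\mathcal D:=\|\zeta^2\sigma\|^2+\|\zeta^2\Delta\varphi\|^2$. A suitable positive combination $y$ of $y_1$ and $y_2$ therefore satisfies $y'+R^{-2}y+\frac12\mathcal D\le cR^{-2}$ and $y(0)\le c$. Hence $y\le c$, and

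$$\int_I\mathcal D\le c\quad\text{for every time interval }I\text{ with }|I|\le R^2.\tag{3.6}$$

The Gagliardo–Nirenberg inequality $\|\nabla f\|_4^4\le c\|f\|_\infty^2(\|\Delta f\|^2+\|f\|^2)$ on $W$, applied to $\zeta^2\varphi$, gives

$$\int_{\{\zeta=1\}}|\nabla\varphi|^4\le c(\mathcal D+R^{-2}).$$

Now let $\xi$ be the cutoff for the radius $aR$, and set $f:=\xi\sigma$, so that $\|f\|^2\le\mathcal D$. Testing (1.3) by $\xi^2\sigma$ yields

$$\frac12\frac d{dt}\|f\|^2+\|\nabla f\|^2\le\int_\Omega\Big(\sigma^2|\nabla\xi|^2+f\nabla\varphi\cdot(\nabla f+\sigma\nabla\xi)+f^2+u\xi f\Big).$$

Using $\|f\|_4^2\le c\|f\|\,\|f\|_V$, we deduce that

$$\frac d{dt}\|f\|^2\le c(\mathcal D+R^{-2})\big(\|f\|^2+R^{-2}\big).$$

By (2.2) and (3.6), each interval $[(t-R^2)^+,t]$ contains a time at which $\|f\|^2\le cR^{-2}$. Gronwall's lemma and (3.6) give

$$\|\sigma(t)\|_{L^2(\Omega\cap B(x_0,a^2R))}\le c/R\qquad\text{for all }x_0\text{ and }t.\tag{3.7}$$

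**Third estimate.** Let $\varepsilon\in(0,1)$, $h:=\varepsilon^2/\Lambda$ and $s:=(t-h)^+$. We have $|\sigma\nabla\varphi|\le c\Lambda^{3/2}$ and $\sigma-\sigma^2+u\le2\Lambda^2$. Hence Duhamel's formula and (2.7) imply

$$\sigma(t)\le e^{(t-s)\Delta}\sigma(s)+c\varepsilon\Lambda .$$

If $s=0$, the first term is at most $\|\sigma_0\|_\infty$. Otherwise, divide the plane into squares of side $\sqrt h\le cR$. By (3.7), the integral of $\sigma(s)$ over each square is at most $c\sqrt h/R$. By (2.7), the first term is then at most $c/(R\sqrt h)$. Altogether,

$$\Lambda\le\sqrt M+c+c\varepsilon\Lambda+c\varepsilon^{-1}\sqrt\Lambda\,\big(\Lambda^{1/3}+M^{1/4}\big).$$

For a small fixed $\varepsilon$, Young's inequality gives $\Lambda\le c\sqrt M$. Theorem 2.2 follows from (3.5) and $1-|\varphi|\ge e^{-|\beta(\varphi)|}$. ∎

## 4. The control problem

### 4.1. The large-dose limit

Let $u=Mg^2$, $\lambda:=\sqrt M$ and $z:=\sigma/\lambda$. Then

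$$\lambda^{-1}\big(\partial_tz-\Delta z+\operatorname{div}(z\nabla\varphi)\big)=g^2-z^2+z/\lambda.\tag{4.1}$$

From Theorem 2.2, and by testing (4.1) by $z$, we get

$$0\le z\le c,\qquad|p|+|\nabla\varphi|^2\le c\lambda,\qquad\int_Q|\nabla z|^2\le c\lambda.\tag{4.2}$$

The idea is to estimate the limiting covariance of $z$ and $\varphi$ in two ways. Equation (1.2) bounds it from below by the limit of $\lambda^{-1}\int_Q|\nabla\varphi|^2$. Equation (4.1) bounds it from above by $23/24$ of the same limit.

For $r\ge0$, set $h(r):=(r-1)/\max\{r,1\}$. This is a bounded variant of the multiplier $1-1/r$ used in stabilization results such as [1]. It is of class $C^1$, and

$$|h|\le1,\qquad 0\le r^2h'(r)\le1,\qquad(r^2-1)h(r)\ge(r-1)^2.$$

**Lemma 4.1.** *For $r,X\ge0$ and $0\le Y\le\sqrt2$,*

$$\tfrac12rXY+(r-1)^2\le\tfrac13X^2+\tfrac14Y^2+\tfrac32(r^2-1)h(r).$$

*Proof.* We have $\frac12rXY\le\frac13X^2+\frac3{16}r^2Y^2$, which settles the case $r\le1$. For $r\ge1$, we need

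$$\Big(\frac3{16}r^2-\frac14\Big)Y^2\le(r-1)^2\Big(\frac12+\frac3{2r}\Big).$$

It suffices to check this for $Y^2=2$, where it reads $r^3+4r^2-16r+12\ge0$. The minimum of this cubic on $[0,\infty)$ is $4/27$, attained at $r=4/3$. ∎

**Lemma 4.2.** *Fix $a>0$, $k\in[-1,1]$ and a nonnegative $\eta\in C_c^\infty(Q)$. As $\lambda\to\infty$,*

$$\int_Q\eta(z-a)^2\le\int_Q\eta(z^2-a^2)h(z/a)\le\frac a{4\lambda}\int_Q\eta|\nabla\varphi|^2+\int_Q\eta|g^2-a^2|+o(1),\tag{4.3}$$

$$\int_Q\eta(z-a)(\varphi-k)\le\frac{23}{24\lambda}\int_Q\eta|\nabla\varphi|^2+\frac5{2a}\int_Q\eta|g^2-a^2|+o(1).\tag{4.4}$$

*Proof.* Test (4.1) by $\eta h(z/a)$. By (4.2), the terms in which a derivative falls on $\eta$ are $O(\lambda^{-1/2})$. Moreover,

$$a^{-1}h'(z/a)\big(|\nabla z|^2-z\nabla\varphi\cdot\nabla z\big)\ge-\frac a4|\nabla\varphi|^2 .$$

This proves (4.3).

For (4.4) we use an adjoint test function, in the spirit of Tartar's method [20]. Multiply $\varphi$ by a cutoff in $C_c^\infty(Q;[0,1])$ that equals $1$ near $\operatorname{supp}\eta$. Let $\tilde\varphi$ be the extension of this product by zero. With the heat kernel $\mathcal G_r$ of $\mathbb R^2$, define

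$$w(t):=\int_0^\infty2a\lambda\,e^{-2a\lambda r}\,\mathcal G_r*\tilde\varphi(t+r)\,dr .$$

Each derivative of $\mathcal G_r$ in a unit direction has $L^1$ norm $(\pi r)^{-1/2}$. Therefore

$$-\partial_tw-\Delta w+2a\lambda w=2a\lambda\tilde\varphi,\qquad|w|\le1,\qquad|\nabla w|\le\sqrt{2a\lambda}.$$

The function $w$ is a space-time convolution of $\tilde\varphi$ with a probability density that concentrates at the origin as $\lambda\to\infty$. Jensen's inequality, the uniform continuity of $\eta$, and (4.2) give

$$\int_Q\eta|\nabla w|^2\le\int_Q\eta|\nabla\varphi|^2+o(\lambda).\tag{4.5}$$

In (4.1), write $g^2-z^2=(g^2-a^2)-2a(z-a)-(z-a)^2$, and test by $\eta(w-k)/(2a)$. Move $\partial_t-\Delta$ from $z-a$ onto the test function. Derivatives of $\eta$ again contribute $o(1)$. Since $|w-k|\le2$, we obtain

$$\int_Q\eta(z-a)(\varphi-k)\le\int_Q\eta\Big(\frac{z|\nabla\varphi||\nabla w|}{2a\lambda}+\frac{(z-a)^2}a\Big)+\frac1a\int_Q\eta|g^2-a^2|+o(1).$$

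Apply Lemma 4.1 with $r=z/a$, $X=|\nabla\varphi|/\sqrt{a\lambda}$ and $Y=|\nabla w|/\sqrt{a\lambda}$. The expression in parentheses is then at most

$$\frac{|\nabla\varphi|^2}{3\lambda}+\frac{|\nabla w|^2}{4\lambda}+\frac3{2a}(z^2-a^2)h(z/a).$$

Now (4.3) and (4.5) give (4.4), because $\frac13+\frac14+\frac38=\frac{23}{24}$. ∎

*Proof of Theorem 2.3.* **Convergence of the nutrient.** Given a sequence $M\to\infty$, pass to a subsequence along which $v$ converges uniformly and

$$\varphi,\ z,\ z^2,\ z\varphi,\ |\nabla\varphi|^2/\lambda,\ p/\lambda\quad\text{tend weakly star in }L^\infty\text{ to}\quad\bar\varphi,\ \bar z,\ \overline{z^2},\ \overline{z\varphi},\ \mathcal X,\ \bar p .$$

Since $\eta$ is arbitrary, the limits of (4.3) and (4.4) hold pointwise outside a single null set, for all rational $a>0$ and $k\in[-1,1]$. At each remaining point, let $a\to g(x,t)$ and $k\to\bar\varphi(x,t)$. Note that $|g^2-a^2|/a\to0$ also when $g(x,t)=0$. We obtain

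$$\overline{z^2}-2g\bar z+g^2\le\frac g4\mathcal X,\qquad\overline{z\varphi}-\bar z\bar\varphi\le\frac{23}{24}\mathcal X\qquad\text{a.e. in }Q.\tag{4.6}$$

Next, integrate (3.2) over $(0,T)$ for a fixed smooth $\psi$, and divide by $\lambda$. In the limit,

$$\int_Q\mathcal X\le\int_Q(\overline{z\varphi}-\bar z\psi)+\int_Q\bar p\,(\psi-\bar\varphi).$$

Letting $\psi\to\bar\varphi$ in $L^1(Q)$ and using (4.6), we get $\int_Q\mathcal X\le\frac{23}{24}\int_Q\mathcal X$. Thus $\mathcal X=0$, and the first inequality in (4.6) gives $z\to g$ in $L^2(Q)$. As the sequence was arbitrary, the whole family converges.

**Convergence of the potentials.** Testing (1.1) by $\mu$ and (1.2) by $\partial_t\varphi$ yields

$$\lambda^{-2}\int_Q\big(\tau|\partial_t\varphi|^2+|\nabla\mu|^2\big)\le\int_Qz\,\frac{\partial_t\varphi}\lambda+\frac c\lambda .$$

Hence $\partial_t\varphi/\lambda$ is bounded in $L^2(Q)$, and it tends weakly to zero because $|\varphi|\le1$. Since $z$ converges strongly, the right-hand side tends to zero. So $\partial_t\varphi/\lambda$ and, by Poincaré's inequality, $(\mu+p)/\lambda$ tend to zero in $L^2(Q)$.

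Testing (1.2) by $-\Delta\varphi$ gives

$$\lambda^{-2}\int_Q|\Delta\varphi|^2\le-\int_Q\Big(z+\frac{\mu+p}\lambda\Big)\frac{\Delta\varphi}\lambda+\frac c\lambda .$$

The same argument shows that $\Delta\varphi/\lambda\to0$ in $L^2(Q)$. The last assertion in (2.4) now follows from (1.2).

**Identification of the level.** Suppose that $v\to v_\infty$ uniformly. By the subsequence principle, we may assume that $(F'(\varphi)+p)/\lambda\to g$ a.e. in $Q$. Fix a time $t$ at which this holds a.e. in $\Omega$, and let $a$ be a cluster point of $p(t)/\lambda$.

Along the corresponding subsequence, $\varphi(t)\to\pm1$ a.e. on $\{\pm(g(t)-a)>0\}$. Integrating over $\Omega$ shows that $a\in\mathcal Q(t)$. If $a<q(t)$, then

$$v_\infty(t)\le|\{g(t)\ge q(t)\}|\le|\{g(t)>a\}|\le v_\infty(t).$$

In this case $\varphi(t)\to1$ on $\{g(t)\ge q(t)\}$, a set of measure $v_\infty(t)$, and consequently $\varphi(t)\to-1$ in $L^1$ on its complement.

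Whether $a<q(t)$ or $a=q(t)$, we conclude that $\varphi(t)\to\operatorname{sign}(g(t)-q(t))$ in $L^1(\{g(t)\ne q(t)\})$. The cluster point was arbitrary, so dominated convergence completes the proof. ∎

### 4.2. Localized controls: the upper bound

From now on, $0\le u\le M\mathbf 1_\omega$. By (2.3), and by integrating (1.3) over $\Omega$,

$$\ell\le1+|\Omega|,\qquad|\ell'|\le m|\Omega|,\qquad\|\sigma(t)\|_1\le c\sqrt M.\tag{4.7}$$

Choose $d\in C^\infty(\overline\Omega)$ negative in $\omega$, positive outside $\overline\omega$, constant near $\Gamma$, and equal to the signed distance near $\partial\omega$. For $r>0$, set

$$\omega_r:=\{d<r\},\qquad\chi_r:=\min\{1,(3-d/r)^+\}.$$

Then $\chi_r=1$ in $\omega_{2r}$ and $\chi_r=0$ outside $\omega_{3r}$. For every positive Lipschitz function $r=r(t)$,

$$\min\{|\Omega|,|\omega|+r/c\}\le|\omega_r|\le|\omega|+cr,\qquad\|\nabla\chi_r\|^2\le\frac cr,\qquad\|\partial_t\chi_r\|_1\le c|r'|.\tag{4.8}$$

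The next lemma is an integral estimate of Keller–Osserman type, obtained by the test function method (cf. [12]).

**Lemma 4.3.** *Let $r=r(t)>0$ be Lipschitz continuous, $j\in\{1,2\}$ and $y:=(d-r)^+$. Define*

$$\zeta:=\big(r^2y^{-4}+y^{-2}+r^{-j}\big)^{-1},\qquad Y:=\int_\Omega\sigma\zeta,\qquad Z:=\int_\Omega\sigma^2\zeta,$$

*with $\zeta:=0$ where $y=0$. There is $\delta>0$, depending only on $\Omega$ and $d$, such that*

$$\delta Y'+\frac\delta2Z\le\frac14\Big(\|\nabla\varphi\|^2+\frac1r+|r'|^2(1+r^{j-2})\Big).\tag{4.9}$$

*Moreover,*

$$Y^2\le|\Omega|r^jZ,\qquad1/\zeta\le2y^{-2}+r^{-j}\quad\text{outside }\omega_{2r}.\tag{4.10}$$

*Proof.* We have $\zeta\le\min\{y^4/r^2,y^2,r^j\}$, and $y\ge r$ outside $\omega_{2r}$. This gives (4.10). Since $\zeta$ is $C^2$ in space, $u\zeta=0$ and $\partial_{\mathbf n}\zeta=0$,

$$Y'+Z=\int_\Omega\sigma\big(\partial_t\zeta+\Delta\zeta+\zeta+\nabla\varphi\cdot\nabla\zeta\big).$$

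Direct differentiation shows that

$$|\nabla\zeta|\le c\zeta/y,\qquad|\Delta\zeta|+\zeta\le c\zeta/y^2,\qquad|\partial_t\zeta|\le c|r'|\zeta\,(1/y+1/r).$$

Young's inequality therefore gives

$$Y'+\frac12Z\le c\int_{\{y>0\}}\zeta\Big(y^{-4}+y^{-2}|\nabla\varphi|^2+|r'|^2(y^{-2}+r^{-2})\Big).$$

A dyadic decomposition and (4.8) yield

$$\int_{\{y>0\}}\min\{r^{-2},y^{-2}\}\le c/r.\tag{4.11}$$

Now (4.9) follows from the three upper bounds on $\zeta$. ∎

*Proof of (2.5).* We compare $\varphi$ with a profile that contains less tumor. Let $\kappa>0$ be any fixed number so small that $r:=\kappa\ell$ satisfies $|\omega_{3r}|\le|\omega|+\ell/4$. The constants in this proof may depend on $\kappa$. Set

$$\rho:=\big(M^{-1/4}+|\omega|-v\big)^+,\quad b:=\frac v{v+2\rho},\quad\psi:=2b\chi_r-1,\quad G:=\int_\Omega(\varphi-\psi).$$

By (2.3) and (4.8), we have $1/c\le b\le1$, $1-b\le c\rho$ and $|b'|+|G'|\le c$. Since $v+\rho-|\omega|=\max\{v-|\omega|,M^{-1/4}\}\ge\ell/2$,

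$$G\ge2b\,(v+2\rho-|\omega|-\ell/4)\ge(\rho+\ell)/c .$$

If $\rho>0$, then $\ell\le2M^{-1/4}$. If $\rho=0$, then $b=1$. Hence, by (4.7),

$$\|\sigma\|_1\le c\ell^{-2}\ \text{ if }\rho>0,\qquad G\le2\ell\ \text{ if }\rho=0.\tag{4.12}$$

Take $j=1$ in Lemma 4.3. From (4.10)–(4.12) and the Cauchy–Schwarz inequality,

$$\int_\Omega\sigma(\varphi-\psi)\le2(1-b)\|\sigma\|_1+2\int_{\Omega\setminus\omega_{2r}}\sigma\le c\rho\,\ell^{-2}+c\,(Z/\ell)^{1/2},$$

and also $Y/\ell\le c(Z/\ell)^{1/2}$. Add (3.2) and (4.9), and put $\mathcal E:=E_\psi+\delta Y$. For every $N\ge1$, Young's inequality gives

$$\mathcal E'+\frac N\ell\mathcal E+pG\le c_N(\rho+\ell)\ell^{-2}\le c_NG\,\ell^{-2}.$$

Divide by $G$ and add (3.3), so that $p$ cancels. Since $|G'|/G\le c/\ell$, we can fix $N$ so large that $\mathcal F:=\mathcal E/G+\mathcal F_0\ge0$ satisfies

$$\mathcal F'+\frac{1+m|\Omega|}\ell\mathcal F+\frac1{2|\Omega|}\int_\Omega\big(|\nabla\varphi|^2+\mathcal L(\varphi)\big)\le c\ell^{-2}.$$

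In particular, $(\ell\mathcal F)'\le\ell^{-1}(c-\ell\mathcal F)$. As $\ell(0)\mathcal F(0)\le c$, we have $\ell\mathcal F\le c$ on $[0,T]$. Integrating over $(s,t)$, we conclude that

$$\int_s^t\!\!\int_\Omega\big(|\nabla\varphi|^2+\mathcal L(\varphi)\big)\le c\Big(\int_s^t\ell^{-2}+\frac1{\ell(s)}\Big),\tag{4.13}$$

which contains (2.5). ∎

We record a consequence for later use. When $\rho=0$, the bounds $\ell\mathcal F\le c$ and (4.12) give $Y\le c$, while $1/\zeta\le c\ell^{-2}$ outside $\omega_{2r}$. When $\rho>0$, (4.12) bounds $\|\sigma\|_1$ directly. Since $\kappa$ could be taken arbitrarily small,

$$\int_{\Omega\setminus\omega_{\kappa\ell}}\sigma\le c_\kappa\,\ell^{-2}\quad\text{on }[0,T],\text{ for every }\kappa>0.\tag{4.14}$$

### 4.3. Localized controls: the lower bound

Let $u=M\mathbf 1_\omega$. By (4.8), we can fix $A\ge1$ such that $O:=\omega_{2A\ell}$ satisfies $|O|\ge\min\{|\Omega|,|\omega|+2\ell\}$. By (2.3) and (4.7), the tumor cannot fill this set:

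$$\mathcal H:=\int_O(1-\varphi)\ge2(|O|-v)\ge\ell/c.\tag{4.15}$$

The next lemma says, in an averaged sense, that the healthy tissue in $O$ is exposed to nutrient of order $\ell^{-2}$. It is a variant of Moser's logarithmic estimate [14]. For other uses of $\ln\sigma$ in this model, see [10, 18].

**Lemma 4.4.** *There are a constant $\alpha>0$ and an absolutely continuous function $\mathcal W$, with $0\le\mathcal W\le c$, such that for every $N\ge1$,*

$$\mathcal W'+\frac N\ell\mathcal W+\alpha\ell^{-2}\mathcal H\le\int_O\sigma(1-\varphi)+\frac14\|\nabla\varphi\|^2+c_N.\tag{4.16}$$

*Proof.* For $a\in(0,1/4)$, set

$$z:=a+2\ell^2\sigma,\qquad w:=(-\ln z)^+,\qquad\xi:=\chi_{A\ell},\qquad U:=\int_\Omega\xi^2\Phi(z),$$

where $\Phi(z):=z-1-\ln z$ for $z\le1$ and $\Phi(z):=0$ otherwise. Then $w\le\ln(1/a)$ and $0\le\Phi(z)\le w^2/2$. On $\{z<1\}$,

$$w^2/2\le-\Phi'(z)\le1/z,\qquad\Phi''(z)=z^{-2},\qquad\sigma\le\ell^{-2}/2 .$$

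We test the equation

$$\partial_tz=\operatorname{div}\big(\nabla z-(z-a)\nabla\varphi\big)+2\ell^2(\sigma-\sigma^2+u)+2(\ell'/\ell)(z-a)$$

by $\xi^2\Phi'(z)$ and bound the contributions to $U'$ from above.

- The divergence term gives $-\frac12\|\xi\nabla w\|^2+c\|\nabla\varphi\|^2+c/\ell$, by Young's inequality and (4.8).
- In $\omega$ we have $u\ge\ell^{-4}$, so the reaction gives $-\frac34\ell^{-2}\int_\omega w^2$.
- In $\omega_{3A\ell}\setminus\omega$, the reaction integrand is at most $\ell^{-2}/2$. This set has measure at most $c\ell$, so it contributes $c/\ell$.
- The term with $\ell'$ gives $c/\ell$, and differentiating $\xi$ in time gives $c_a$.

Translation along the normals to $\partial\omega$ shows that

$$\int_Ow^2\le c\int_\omega w^2+c\ell^2\int_O|\nabla w|^2$$

whenever $\ell$ is below a fixed positive number. For larger $\ell$, we simply have $\ell^{-2}\int_Ow^2\le c_a$. Hence, with $\nu>0$ independent of $a$,

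$$U'+2\nu\ell^{-2}\int_Ow^2\le c\|\nabla\varphi\|^2+c/\ell+c_a .$$

Since $U\le\frac12\int_Ow^2+c_a\ell$, we also have $NU/\ell\le\nu\ell^{-2}\int_Ow^2+c_{a,N}$. Using (4.15), we arrive at

$$U'+\frac N\ell U+\nu\ell^{-2}\int_Ow^2\le C_1\big(\|\nabla\varphi\|^2+\ell^{-2}\mathcal H\big)+c_{a,N},\tag{4.17}$$

where $C_1$ is independent of $a$ and $N$.

Put $L:=\ln(1/(2a))$. At each point, either $2\ell^2\sigma\ge a$ or $w\ge L$. In both cases,

$$\frac a2\ell^{-2}(1-\varphi)\le\sigma(1-\varphi)+aL^{-2}\ell^{-2}w^2 .$$

Integrate this over $O$ and add (4.17) multiplied by $a/(\nu L^2)$. Finally, fix $a$ so small that $C_1/(\nu L^2)\le1/4$. We obtain (4.16) with $\alpha:=a/4$ and $\mathcal W:=aU/(\nu L^2)$. ∎

*Proof of (2.6).* **A lower bound for $p$.** We now compare $\varphi$ with a profile that contains more tumor. For $k\ge A$, set

$$r:=k\ell,\qquad\psi:=2\chi_r-1,\qquad G:=\int_\Omega(\psi-\varphi).$$

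Then $\psi=1$ in $O$. By (4.8) and (4.15), we have $G\ge\ell/c$, $|G'|\le ck$, and

$$G\le\|\psi-\varphi\|_1\le2\int_\Omega(\psi-\varphi)^+\le2\mathcal H+4|\omega_{3r}\setminus\omega|\le ck\mathcal H.\tag{4.18}$$

Take $j=2$ in Lemma 4.3. The function $(\varphi-\psi)^+$ vanishes in $\omega_{2r}$, and $1/\zeta\le3r^{-2}$ elsewhere. Therefore

$$\int_\Omega\sigma(\varphi-\psi)^+\le\frac\delta4Z+cr^{-2}\|\psi-\varphi\|_1\le\frac\delta4Z+\frac ck\ell^{-2}\mathcal H .$$

Moreover, $\|\nabla\psi\|^2+1/r\le(c/k)\ell^{-2}\mathcal H$, and

$$\int_\Omega\sigma(\psi-\varphi)\ge\int_O\sigma(1-\varphi)-\int_\Omega\sigma(\varphi-\psi)^+.$$

We add (3.2), (4.9) and (4.16), using $\nabla\varphi\cdot\nabla(\varphi-\psi)\ge\frac12|\nabla\varphi|^2-\frac12|\nabla\psi|^2$. With $\mathcal E:=E_\psi+\delta Y+\mathcal W$, this gives

$$\mathcal E'+\frac N\ell\mathcal W+\frac\delta4Z+\Big(\alpha-\frac ck\Big)\ell^{-2}\mathcal H\le pG+c_{k,N}.$$

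First fix $k$ such that $c/k\le\alpha/2$, and then $N$ such that $|G'|/G\le N/\ell$. By (4.18) and (4.10),

$$\frac N\ell(E_\psi+\delta Y)\le c\,\frac{\mathcal H}\ell+cZ^{1/2}\le\frac\alpha4\ell^{-2}\mathcal H+\frac\delta4Z+c .$$

Hence $\mathcal E'+N\mathcal E/\ell+\frac\alpha4\ell^{-2}\mathcal H\le pG+c$. Divide by $G$, recalling that $\ell/c\le G\le c\mathcal H$, and absorb the resulting term $c/\ell$ by Young's inequality. We find

$$(\mathcal E/G)'+c^{-1}\ell^{-2}\le p+c .$$

By (4.14) and $\zeta\le r^2$, we have $Y\le c$, so that $0\le\mathcal E/G\le c/\ell$. Consequently,

$$\int_s^tp\ge\frac1c\int_s^t\ell^{-2}-c\Big(t-s+\frac1{\ell(s)}\Big).\tag{4.19}$$

**From $p$ to the depletion in $D$.** Fix a nonnegative $\eta\in C_c^\infty(D)$ with integral $1$. Test (1.2) by $\eta$, insert (3.1), and integrate in time. Since $\mathcal L(\varphi)\ge-\beta(\varphi)$,

$$\int_s^t\!\!\int_\Omega\eta\,\mathcal L(\varphi)\ge\int_s^tp-\int_s^t\!\!\int_\Omega\sigma\eta-c(1+t-s).\tag{4.20}$$

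Apply Lemma 4.3 once more, with $j=2$ and a constant $r$ so small that $\eta=0$ in $\omega_{2r}$. Then $\int_\Omega\sigma\eta\le cY$ and

$$Y'+Y^2/c\le c\big(1+\|\nabla\varphi\|^2\big).$$

Also, $Y(s)\le c\ell(s)^{-2}$ by (4.14) with $\kappa=r/(1+|\Omega|)$.

For $\varepsilon\in(0,1)$, multiply the differential inequality by $\varepsilon/(1+\varepsilon Y)$ and use $\varepsilon Y^2/(1+\varepsilon Y)\ge Y-1/\varepsilon$. Integration and (4.13) give

$$\int_s^tY\le c\ln(1+Y(s))+c\varepsilon\int_s^t\|\nabla\varphi\|^2+c_\varepsilon(t-s)\le c\varepsilon\int_s^t\ell^{-2}+c_\varepsilon\Big(t-s+\frac1{\ell(s)}\Big).$$

Insert this and (4.19) in (4.20). Choosing $\varepsilon$ small and recalling that $1\le c/\ell(s)$, we obtain (2.6). ∎

### 4.4. The volume threshold

*Proof of Corollary 2.5.* (a) Apply Theorem 2.3 with $g=\mathbf 1_\omega$. Every limit $v_\infty$ satisfies $0<v_\infty<|\omega|$ on $I$, so $\mathcal Q(t)=\{1\}$ there. Thus $p/\sqrt M\to1$ in $L^2(I)$, and (2.4) gives $F'(\varphi)/\sqrt M\to-1$ in $L^2((\Omega\setminus\omega)\times I)$. The claim follows because $\mathcal L$ differs from the negative part of $F'$ by a bounded function.

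(b) On $I$ we have $\ell\ge\min_Iv_--|\omega|>0$, for every control and every $M$. By (2.5), $\int_{\Omega\times I}\mathcal L(\varphi)\le K_4$ with $K_4$ independent of $u$. Since $(1+\varphi)/2=e^{-\mathcal L(\varphi)}$ and $\mathcal L\ge0$, Jensen's inequality gives the claim.

(c) Here $v$ does not depend on $u$. For $g=\mathbf 1_\omega$, we have $q(t)=1$ whenever $v(t)\le|\omega|$. If this holds a.e. in $B$, Theorem 2.3 shows that $\varphi\to-1$ in $L^2(B)$. Otherwise, $B$ meets $\Omega\times I$ in a set of positive measure for some compact interval $I$ on which $v>|\omega|$, and part (b) applies. ∎
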